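# Estimating a Probability Using Finite Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—A time-invariant machine with $n$ states reads independent tosses of a coin of unknown bias. Since it can name only $n$ values, its worst-case mean-square error is at least $1/(4n^2)$. Leighton and Rivest proved that the true order is $1/n$. We show that this gap disappears when the memory is a noiseless $n$-dimensional quantum system, measured when the estimate is wanted. For every $n$, the infimum of the worst-case long-run error is exactly $1/(4n^2)$. A second machine has error $O(1/t+1/n^2)$ after $t$ tosses, for all $t$, and this order is optimal. For a die with a fixed number of faces and any prior with a density, the optimal long-run Bayes error is asymptotic to that of the best $n$-point quantizer. For three faces and large $n$, a quantum machine that must learn the die has smaller worst-case long-run error than any $n$-state classical memory set by someone who knows the die.

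## I. Introduction

Let $X_1,X_2,\dots$ be independent tosses of a coin that shows 1 with probability $p$ and 0 with probability $q=1-p$. A *finite-state estimator* (FSE) has $n$ states, each labeled with an estimate of $p$. After each toss it changes state by a fixed, possibly randomized, rule. Some $p\in[0,1]$ is at distance at least $1/(2n)$ from every label, so the worst-case mean-square error is at least $1/(4n^2)$. This is the *quantization bound*.

Samaniego [17] constructed an FSE with long-run error $O(1/n)$. Leighton and Rivest [15] used the Markov chain tree theorem to prove a matching lower bound, and Berg, Ordentlich, and Shayevitz [3] attained the same order without randomization. Thus learning $p$ takes twice as many bits as storing the answer. For the mean of a Gaussian, in contrast, Hellman [9] showed that the optimal quantizer can be approached. His construction relies on unbounded likelihood ratios, which a coin does not have.

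In this paper we show that the extra cost for coins is a property of classical memory. The inputs remain classical throughout.

We define the model for a die with $k\ge2$ faces. The unknown distribution $p$ lies in the probability simplex $\Delta\subset\mathbb R^k$. A *quantum FSE of dimension $n$* consists of

- an initial density matrix $\rho_0$ on $\mathbb C^n$;
- a channel (a completely positive trace-preserving map) $T_x$ for each face $x$;
- a *readout*, which is a finite family of matrices $M_j\ge0$ with $\sum_jM_j=I$, together with estimates $\eta_j\in\Delta$.

On input $x$ the machine applies $T_x$. After $t$ inputs its average state is $\rho_t=T_p^t(\rho_0)$, where $T_p=\sum_xp_xT_x$. If it is read then, it reports $\eta_j$ with probability $\operatorname{Tr}M_j\rho_t$. The mean-square error is

$$\sigma_t^2(p)=\operatorname{Tr}Q(p)\rho_t,\qquad Q(p)=\sum_j|\eta_j-p|^2M_j .$$

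The *long-run error* is $\sigma^2(p)=\lim_t t^{-1}\sum_{i\le t}\sigma_i^2(p)$. For coins we treat $p$ and $\eta_j$ as numbers in $[0,1]$, which only halves the Euclidean error. Classical FSEs are the machines whose states and readouts are diagonal.

Let $\lambda(p)$ be the least eigenvalue of $Q(p)$. This is the smallest error that the readout allows, even to someone who knows $p$ and can prepare any state. We prove three main results.

First, for coins and for every $n$,

$$\inf\ \sup_{0\le p\le1}\sigma^2(p)=\frac1{4n^2},\tag{1}$$

where the infimum is over quantum FSEs of dimension $n$. Leighton and Rivest asked for an exactly optimal classical machine for each $n$ [15, Section VI]. Equation (1) gives the exact optimal value for quantum machines. The same value is approached by $n$ classical states together with one qubit, and that machine can be read after every toss without being disturbed.

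Second, the order $1/n^2$ can be reached with the optimal order of samples. One machine of dimension at most $n$ has $\sigma_t^2(p)=O(1/t+1/n^2)$ for all $t$ and $p$. Hence $\frac12\log_2t+O(1)$ qubits keep the error $O(1/t)$ from time $t$ onward. By [15], a classical FSE needs $\log_2t-O(1)$ bits to do this.

Third, for any die, every readout can be used almost perfectly. Given a readout on $\mathbb C^m$, an integer $w\ge1$, and $\varepsilon>0$, we add at most $k^2(w+1)$ dimensions and obtain

$$\sigma^2(p)\le m^{1/(2w)}\lambda(p)+\varepsilon\quad\text{for all }p.$$

For fixed $k$, this gives an asymptotic form of Hellman's theorem for every prior with a density. For $k=3$ it gives worst-case error at most $(\sqrt3/(2\pi)+o(1))/n$, whereas the classical quantization bound is $(1/3+o(1))/n$.

The closest earlier work is that of Aaronson and Drucker [1]. They showed that one qubit can distinguish two known biases, however close, which is impossible with bounded classical memory [10]. We use their idea of accumulating many inputs in small rotations. An estimator faces the further difficulty of working for all $p$ at once.

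Our channels are noiseless and may have arbitrary real parameters. Except for the one-qubit machine, the memory is read only once, at an arbitrary time. The first and third results concern the long run, and we give no convergence time for them.

Section II develops a method for prescribing stationary states. Sections III and IV prove the two halves of (1). Section V constructs the rapidly converging machine, and Section VI treats arbitrary readouts. Section VII discusses related work and open questions.

## II. Background on Quantum Markov Chains

The powers of $T_p$ are bounded, so the averages of $\rho_t$ converge to a *stationary state* $\bar\rho=T_p(\bar\rho)$. Thus $\sigma^2(p)=\operatorname{Tr}Q(p)\bar\rho$, and it is enough to control all stationary states.

Choose Hermitian matrices $H_x$ and put $H(p)=\sum_xp_xH_x$. Every affine Hermitian function on $\Delta$ has this form. Choose also finitely many matrices $L$, called *jumps*, and put

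$$\mathcal D(\rho)=\sum_L\Big(L\rho L^\dagger-\tfrac12L^\dagger L\rho-\tfrac12\rho L^\dagger L\Big).$$

For $s>0$, the maps

$$T_x=\exp\big(-is^2[H_x,\cdot\,]+s^3\mathcal D\big)\tag{2}$$

are channels [16]. The mean rotation has order $s^2$, the jumps have order $s^3$, and the fluctuations of the input enter only at order $s^4$. The next two lemmas are a version of the weak-coupling limit of Davies [6].

*Lemma 1:* Suppose that $s_\nu\to0$, $p_\nu\to p$, and $\rho_\nu\to\rho$, where $\rho_\nu$ is stationary for (2) with parameters $s_\nu,p_\nu$. Then $[H(p),\rho]=0$. If also $Y_\nu\to Y$ and $\operatorname{Tr}Y_\nu[H(p_\nu),\rho_\nu]=0$ for all $\nu$, then $\operatorname{Tr}Y\mathcal D(\rho)=0$.

*Proof:* Expanding (2) in the stationarity equation gives

$$-i[H(p_\nu),\rho_\nu]+s_\nu\mathcal D(\rho_\nu)=O(s_\nu^2).$$

The first claim follows on taking limits. For the second, take the trace against $Y_\nu$ and divide by $s_\nu$ before taking limits. ∎

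We say that $H$ and the jumps *prepare* a continuous family of states $\rho_*(p)$ if every limit $\rho$ in Lemma 1 equals $\rho_*(p)$. By compactness, all stationary states of (2) then approach $\rho_*(p)$ as $s\to0$, uniformly in $p$.

We need one fact about classical chains. If transition rates $r_{ij}$ have exactly one closed class, their stationary distribution is unique. By the Markov chain tree theorem [15], $\pi_j$ is the weight of the spanning trees directed toward $j$, divided by the weight of all rooted spanning trees. The denominator is positive exactly when there is one closed class.

Consequently, suppose that rates converge uniformly on $\Delta$ to continuous rates with one closed class at every $p$. Then they eventually have one closed class at every $p$, and their stationary distributions converge uniformly.

*Lemma 2:* Suppose that for every $p$ the matrix $H(p)$ has simple spectrum, with unit eigenvectors $\phi_j(p)$ in order of eigenvalue. Suppose also that for every $p$ the rates

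$$r_{ij}(p)=\sum_L|\langle\phi_j|L|\phi_i\rangle|^2\qquad(i\ne j)$$

have one closed class, with stationary distribution $\pi(p)$. Then the state $\sum_j\pi_j|\phi_j\rangle\langle\phi_j|$ is prepared.

*Proof:* A limit $\rho$ commutes with $H(p)$, so $\rho=\sum_j\alpha_j|\phi_j\rangle\langle\phi_j|$. The spectral projections are continuous in $p$. Apply Lemma 1 with $Y_\nu$ the $j$th spectral projection of $H(p_\nu)$. It gives $\sum_{i\ne j}\alpha_ir_{ij}=\alpha_j\sum_{i\ne j}r_{ji}$ for every $j$. Hence $\alpha=\pi$. ∎

## III. Approaching the Quantization Bound

Put $y_i=i/n$, and let $\eta_i=(i-\frac12)/n$ be the midpoint of the cell $[y_{i-1},y_i]$.

**Theorem 1:** For every $n\ge1$ and $\varepsilon>0$, the bound

$$\sigma^2(p)\le\frac1{4n^2}+\varepsilon\qquad(0\le p\le1)$$

is achieved

a) by a quantum FSE of dimension $n$ that is read in the standard basis, with estimates $\eta_i$;

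b) by a machine consisting of one qubit and a classical register with $n$ values, whose estimate is $\eta_i$ when the register holds $i$.

The case $n=1$ is trivial, so let $n\ge2$. We first find a chain that meets the bound exactly. It moves

$$i\to i+1\ \text{ at rate }(p-y_{i-1})^2,\qquad i\to i-1\ \text{ at rate }(p-y_i)^2,\tag{3}$$

whenever the destination lies in $\{1,\dots,n\}$. These rates vanish at interior values of $p$. A nonzero transition probability of a classical FSE cannot do so.

*Lemma 3:* For every $p\in[0,1]$, the chain (3) has one closed class, and its stationary distribution satisfies $\sum_i\pi_i(\eta_i-p)^2\le1/(4n^2)$.

*Proof:* If $p=y_j$, the only rates that vanish are the upward rate from $j+1$ and the downward rate from $j$. The only closed class is then $\{j,j+1\}\cap\{1,\dots,n\}$. For all other $p$ the chain is irreducible. Hence $\pi(p)$ is continuous, and it suffices to treat these other values.

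Put

$$f_i=(p-y_{i-1})(p-y_i)=(p-\eta_i)^2-\frac1{4n^2}.$$

The weights $\pi_i=c/f_i^2$, with $c>0$ a normalizing constant, satisfy detailed balance:

$$\pi_i(p-y_{i-1})^2=\frac c{(p-y_i)^2}=\pi_{i+1}(p-y_{i+1})^2 .$$

The difference between the error and $1/(4n^2)$ is therefore a telescoping sum:

$$\sum_i\pi_if_i=cn\sum_{i=1}^n\Big(\frac1{p-y_i}-\frac1{p-y_{i-1}}\Big)=-\frac{cn}{pq}<0 .\qquad∎$$

*Proof of Theorem 1a):* Let $N=\operatorname{diag}(1,\dots,n)$, and let $A$ be the adjacency matrix of the path $1,\dots,n$. Let $F$ have entries $F_{i+1,i}=y_{i-1}$ and $F_{i,i+1}=y_{i+1}$, and zeros elsewhere. For small $\kappa>0$, use

$$H(p)=N+\kappa pA\quad\text{and the single jump}\quad L=N+\kappa F .$$

The spectrum of $H(p)$ is simple, and we may take $\phi_i=|i\rangle+O(\kappa)$ uniformly in $p$. Since $L=H(p)+\kappa(F-pA)$, for $i\ne j$ we have

$$\kappa^{-2}r_{ij}=|\langle\phi_j|F-pA|\phi_i\rangle|^2=(F_{ji}-pA_{ji})^2+O(\kappa).$$

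The limiting rates are those of (3). By Section II, the prepared state tends uniformly to $\operatorname{diag}\pi(p)$ as $\kappa\to0$. Choose $\kappa$ small, then choose $s$ small in (2), and apply Lemma 3. ∎

*Proof of Theorem 1b):* On $\mathbb C^n\otimes\mathbb C^2$ use

$$H(p)=3N\otimes I+I\otimes\begin{pmatrix}0&-\kappa p\\-\kappa p&1\end{pmatrix}$$

and the jumps

$$|i+1,0\rangle\big(\langle i,1|-\kappa y_{i-1}\langle i,0|\big)\quad(i<n),\qquad |i-1,0\rangle\big(\langle i,1|-\kappa y_i\langle i,0|\big)\quad(i>1).$$

The channels (2) preserve the matrices that are block diagonal in $i$. Starting from $|1,0\rangle$, the first register is therefore classical, and reading it has no effect on the machine.

For small $\kappa$ the spectrum is simple. Block $i$ has a lower eigenvector $|i,0\rangle+\kappa p|i,1\rangle+O(\kappa^2)$ and an upper eigenvector $|i,1\rangle+O(\kappa)$.

Divide all rates out of lower eigenvectors by $\kappa^2$, and let $\kappa\to0$. The rates between lower eigenvectors tend to (3), and those from lower to upper eigenvectors tend to zero. Each upper eigenvector moves to the lower eigenvector of a neighboring block at a rate tending to one. The limiting chain thus has one closed class, and its stationary distribution is $\pi(p)$ on the lower eigenvectors.

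Undoing the division multiplies the weights of all lower eigenvectors by $\kappa^{-2}$ before normalization. This leaves their ratios unchanged and decreases the mass of the upper eigenvectors. The distribution of the register therefore tends uniformly to $\pi(p)$, and we finish as in part a). ∎

## IV. The Lower Bounds

A readout on $\mathbb C^n$ can have more than $n$ outcomes, so the classical counting argument does not apply. For a prior $\mu$ on $\Delta$, define the optimal quantization error

$$D_n(\mu)=\inf_{|S|\le n}\int\operatorname{dist}(p,S)^2\,d\mu(p).$$

**Theorem 2:** Every readout on $\mathbb C^n$ satisfies the following.

a) For coins, $\max_p\lambda(p)\ge1/(4n^2)$.

b) For every die and every prior, $\int\lambda\,d\mu\ge D_n(\mu)$.

*Proof:* For a), put $Y=\sum_j\eta_jM_j$. Then

$$Q(p)-(Y-p)^2=\sum_j\eta_j^2M_j-Y^2=\sum_j(\eta_j-Y)M_j(\eta_j-Y)\ge0 .$$

The matrix $Y$ has at most $n$ eigenvalues, and some $p\in[0,1]$ is at distance at least $1/(2n)$ from all of them.

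For b), we use the theorem of Frenkel and Weiner [7]. For any states $\rho_1,\dots,\rho_l$ on $\mathbb C^n$, it says that the stochastic matrix $(\operatorname{Tr}\rho_iM_j)_{ij}$ is a convex combination of stochastic matrices with at most $n$ nonzero columns.

Draw $p_1,p_2,\dots$ independently from $\mu$, and let $\rho_i$ attain $\lambda(p_i)$. The theorem gives

$$\frac1l\sum_{i\le l}\lambda(p_i)\ge\min_S\frac1l\sum_{i\le l}\operatorname{dist}(p_i,S)^2,$$

where $S$ ranges over the finitely many nonempty sets of at most $n$ estimates. Let $l\to\infty$ and apply the law of large numbers. ∎

Since $\sigma_t^2(p)\ge\lambda(p)$ for every $t$, Theorems 1a) and 2a) prove (1).

## V. A Rapidly Converging Quantum FSE

**Theorem 3:** Fix $k\ge2$ and put $d=k-1$. For every $n$ there is a quantum FSE of dimension at most $n$ such that

$$\sigma_t^2(p)\le C_k\big(t^{-1}+n^{-2/d}\big)\quad\text{for all }t\ge1\text{ and }p\in\Delta .$$

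Conversely, every quantum FSE of dimension at most $n$ has $\sup_p\sigma_t^2(p)\ge c_k(t^{-1}+n^{-2/d})$ for every $t\ge1$. The positive constants depend only on $k$.

We begin with a coin estimator on $\mathbb C^m$, $m\ge2$, in which $|j\rangle$ estimates $(j-\frac12)/m$. For $y\in[0,1]$, let $G_y$ be the real antisymmetric tridiagonal matrix with

$$(G_y)_{j+1,j}=my-j\qquad(1\le j<m).$$

Put $\xi_j=(|j\rangle+|j+1\rangle)/\sqrt2$ for $j<m$, and $\xi_m=\xi_{m-1}$. Let $a\in(0,1)$ be a small absolute constant, and put $\gamma=a/m^2$ and $\delta=a\gamma$. A *basic step* on input $x$ is as follows.

- With probability $1-\gamma$, apply the unitary $e^{\delta G_x}$.
- With probability $\gamma$, measure in the standard basis and replace the outcome $j$ by $\xi_j$.

On average the unitaries move a state $\xi_j$ toward position $mp$. They also gradually distort it, and the occasional measurements restore its shape.

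Fix $p$ for the analysis, and define

$$z_j=j-\tfrac12-mp,\qquad V=\operatorname{diag}(1+z_j^2),\qquad B=[V,G_p],\qquad W=V+aB .$$

Note that $Q(p)\le V/m^2$. Let $\Psi$ be the adjoint of the basic step, averaged over the input.

*Lemma 4:* There are absolute constants $a,c_0\in(0,1)$ and $C_0$ such that, for all $m\ge2$ and all $p$,

$$\tfrac12V\le W\le2V,\qquad \Psi(W)\le(1-c_0m^{-2})W+C_0m^{-2}I .$$

*Proof:* Constants denoted by $C$ or hidden in $O(\cdot)$ are independent of $m,p,a$. For a Hermitian matrix $M$, we write $M=O(V)$ if $-CV\le M\le CV$. By diagonal dominance, this holds whenever $M_{ij}=0$ for $|i-j|>3$ and $M_{ij}=O(V_{ii})$. Neighboring diagonal entries of $V$ have bounded ratio.

Put $g_j=mp-j$. The matrix $B$ is symmetric and tridiagonal, with zero diagonal and $B_{j+1,j}=-2g_j^2$. Thus $B=O(V)$, which gives the first claim for small $a$.

The matrix $[B,G_p]$ is symmetric. On or below the diagonal, its only possibly nonzero entries are

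$$[B,G_p]_{j+2,j}=2g_jg_{j+1},\qquad [B,G_p]_{jj}=4(g_{j-1}^3-g_j^3)\quad(1<j<m),$$

and the two corner entries $-4g_1^3$ and $4g_{m-1}^3$. The displayed entries are $O(V_{jj})$. The corner entries are at most 4, since $g_1\ge-1$ and $g_{m-1}\le1$. Hence

$$[B,G_p]\le CV.\tag{4}$$

The entries of $G_x$ have absolute value at most $m$. It follows that $[V,G_x]=O(mV)$ and $[[W,G_x],G_x]=O(m^2V)$. The first bound and Gronwall's inequality give $e^{-\tau G_x}Ve^{\tau G_x}\le CV$ for $0\le\tau\le\delta$. Taylor's formula with integral remainder now gives

$$e^{-\delta G_x}We^{\delta G_x}=W+\delta[W,G_x]+O(\delta^2m^2V).$$

The mean of $G_x$ is $G_p$, and $\delta m^2=a^2$. By (4), the mean of the left side is at most

$$W+\delta B+Ca\delta V.\tag{5}$$

For the measurement step, direct calculation gives

$$\langle\xi_j|V|\xi_j\rangle=V_{jj}+O(V_{jj}^{1/2}),\qquad\langle\xi_j|B|\xi_j\rangle=-2V_{jj}+O(V_{jj}^{1/2}).$$

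Its adjoint therefore sends $W$ to a diagonal matrix that is at most

$$V-2aV+CV^{1/2}=W-aB-2aV+CV^{1/2}.\tag{6}$$

Combine (5) and (6) with weights $1-\gamma$ and $\gamma$. Since $a\gamma=\delta$, the terms in $B$ cancel except for $-\gamma\delta B=O(a\delta V)$. Thus

$$\Psi(W)-W\le-(2-Ca)\delta V+C\gamma V^{1/2}.$$

Fix $a$ small enough that also $Ca\le\frac12$. We have $C\gamma V^{1/2}\le\frac12\delta V+\frac12C^2m^{-2}I$. The right side is therefore at most $-\delta V+\frac12C^2m^{-2}I$. Since $V\ge W/2$, the lemma holds with $c_0=a^2/2$. ∎

With a single value of $m$, the lemma gives error $O(m^{-2})$ after $O(m^2\log m)$ steps. To remove the logarithm and cover all $t$, we let the resolution double at random times.

*Proof of Theorem 3:* First take $k=2$. We may assume $n\ge2$. Let $\ell$ be the largest integer with $2^{\ell+1}-2\le n$, so that $2^\ell>n/4$. The memory is the direct sum of stages $i=1,\dots,\ell$, where stage $i$ has dimension $m=2^i$. Start in $|1\rangle$ of stage 1.

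Put $b=c_0/130$ and $\beta_i=b4^{-i}$. In a stage $i<\ell$, with probability $\beta_i$ the machine measures $j$ and moves to $|2j\rangle$ in stage $i+1$. Otherwise it performs the basic step. In stage $\ell$ it always performs the basic step.

Let $P_i(t)$ be the probability of being in stage $i$ at time $t$. Put $h_i(t)=(1-\beta_i/2)^t$ for $i<\ell$, and $h_\ell(t)=1$. The time at which stage $i<\ell$ is left is a sum of independent geometric variables with parameters $\beta_1,\dots,\beta_i$. Markov's inequality, applied to the corresponding power of $(1-\beta_i/2)^{-1}$, gives

$$P_i(t)\le h_i(t)\prod_{l\le i}\Big(1-\frac{\beta_i}{2\beta_l}\Big)^{-1}\le3h_i(t).$$

The bound $P_\ell(t)\le3h_\ell(t)$ is trivial.

Let $W_i$ be the matrix $W$ of stage $i$, extended by zero, and put $\omega_i(t)=\operatorname{Tr}W_i\rho_t$ and $\omega_0=0$. With $z_j$ and $V$ taken in stage $i$,

$$\langle2j|W_{i+1}|2j\rangle=1+(2z_j+\tfrac12)^2\le8V_{jj},$$

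and $8V\le16W_i$. Lemma 4 therefore gives

$$\omega_i(t+1)\le(1-c_04^{-i})\,\omega_i(t)+C_04^{-i}P_i(t)+64b\,4^{-i}\omega_{i-1}(t).$$

Let $C_1=\max(4,6C_0/c_0)$. We claim that $\omega_i(t)\le C_1h_i(t)$ for all $i$. This holds at $t=0$. If it holds at $t$, then, since $h_i(t)$ is nondecreasing in $i$,

$$\omega_i(t+1)\le C_1h_i(t)\big(1-(c_0/2-64b)4^{-i}\big)\le C_1h_i(t+1).$$

The claim follows. Hence

$$\sigma_t^2(p)\le2\sum_i4^{-i}\omega_i(t)\le2C_1\Big(4^{-\ell}+\sum_{i\ge1}4^{-i}e^{-bt4^{-i}/2}\Big)=O(n^{-2}+t^{-1}).$$

For general $k$, take the tensor product of $d$ such machines, each of dimension at most $\lfloor n^{1/d}\rfloor$. Machine $x$ reads the indicator of face $x$. Estimate the last coordinate by subtraction, and project the result onto $\Delta$.

For the converse, the estimate at time $t$ is a randomized function of $t$ samples. The minimax error of such estimates is $1/(4(1+\sqrt t)^2)$ for a coin [14, Chapter 5], and every die contains a coin as a special case. The term $n^{-2/d}$ follows from Theorem 2b) with the uniform prior, because $n$ balls of radius a small multiple of $n^{-1/d}$ cover at most half of $\Delta$. ∎

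## VI. Universality of Quantum FSEs

We now start with an arbitrary readout and build a machine that drives its memory toward the best state for that readout.

**Theorem 4:** Let a readout on $\mathbb C^m$ for a $k$-faced die be given, and let $\lambda(p)$ be the least eigenvalue of its matrix $Q(p)$. For every integer $w\ge1$ and every $\varepsilon>0$, there is a quantum FSE of dimension at most $m+k^2(w+1)$ with

$$\sigma^2(p)\le m^{1/(2w)}\lambda(p)+\varepsilon\quad\text{for all }p\in\Delta .$$

The machine will prepare a state nearly proportional to $Q(p)^{-2w}$. Eigenvalues may cross as $p$ varies, so we need a replacement for Lemma 2.

*Lemma 5:* Let $H(p)$ be affine and Hermitian. Let $e_1,\dots,e_r$ be orthonormal vectors such that, for every $p$, no eigenvector of $H(p)$ is orthogonal to all of them. Let $R(p)$ be a continuous family of invertible Hermitian matrices, each a function of $H(p)$. Suppose that the vectors $f_a=R(p)e_a$ do not depend on $p$. Then the jumps $|e_b\rangle\langle f_a|$, $1\le a,b\le r$, prepare the state $R^{-2}/\operatorname{Tr}R^{-2}$.

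*Proof:* In Lemma 1 take $Y_\nu=R(p_\nu)\rho_\nu R(p_\nu)$. The required trace vanishes, by cyclicity and because $R$ commutes with $H$. The limit $\rho$ commutes with $H(p)$ and hence with $R(p)$. So does $Y=R\rho R$.

With $S=\sum_a|e_a\rangle\langle e_a|$, we have

$$\mathcal D(\rho)=(\operatorname{Tr}SY)\,S-\tfrac r2(RSR\rho+\rho RSR).$$

Lemma 1 gives

$$0=\operatorname{Tr}Y\mathcal D(\rho)=(\operatorname{Tr}SY)^2-r\operatorname{Tr}SY^2 .$$

This is equality in the Cauchy–Schwarz inequality for the matrices $S$ and $YS$. Hence $YS=\beta S$ for some real $\beta$. The range of $Y-\beta I$ is then invariant under $H(p)$ and orthogonal to every $e_a$. If it were nonzero, it would contain an eigenvector of $H(p)$. Therefore $Y=\beta I$ and $\rho=\beta R^{-2}$. ∎

To obtain vectors $f_a$ that do not depend on $p$, we attach paths to $\mathbb C^m$. From the far end of a path of length $w$, the first $w$ powers of a matrix do not reach the rest of the space. The matrix $Q(p)$ is affine except for the scalar term $|p|^2$. Additional vertices beside the paths will supply that term.

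*Proof of Theorem 4:*

*Step 1: A small perturbation.* Let $r=\min(m,\lceil k/2\rceil)$, and let $v_1,\dots,v_r$ be orthonormal in $\mathbb C^m$. Fix $\theta>0$. We choose a Hermitian $Z$ with $\theta I\le Z\le2\theta I$ such that, for all $p$, no eigenvector of $\tilde Q(p)=Q(p)+Z$ is orthogonal to all the $v_a$.

If $r=m$, any such $Z$ works. Otherwise, consider the Hermitian matrices that have an eigenvector orthogonal to all the $v_a$. Such a matrix is specified by the line of that eigenvector, its eigenvalue, and the restriction to the orthogonal complement. These matrices form a semialgebraic set of real dimension at most

$$\big(2(m-r)-2\big)+1+(m-1)^2=m^2-2r .$$

As $p$ varies, the forbidden $Z$ form a set of dimension at most $m^2-2r+k-1<m^2$. A suitable $Z$ therefore exists.

On $\Delta$ we have $\sum_x(1+p_x)^2=|p|^2+k+2$. Hence

$$H_c(p)=\tilde Q(p)-\sum_{x=1}^k(1+p_x)^2I$$

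is affine in $p$.

*Step 2: The machine.* Add *path vertices* $|a,l\rangle$ and *side vertices* $|a,l,x\rangle$, for $1\le a\le r$, $0\le l\le w$, and $1\le x\le k$. Their number is $r(k+1)(w+1)\le k^2(w+1)$.

Take parameters $K>0$, $\kappa\ge0$, and $\Lambda>\max_p\|H_c(p)\|$, and put $\Lambda_x=x\Lambda$. Let $J$ be the tridiagonal matrix indexed by $0,\dots,w$ with $K+2$ on the diagonal and 1 beside it. Then $J\ge KI$. Define the Hermitian matrix $H(p)$ to have

- the block $H_c(p)$ on $\mathbb C^m$, and the block $J$ on each path;
- the entry $\kappa$ between $|a,w\rangle$ and $v_a$;
- the diagonal entry $\Lambda_x$ at $|a,l,x\rangle$;
- the entry $\sqrt{\Lambda_x}\,(1+p_x)$ between $|a,l\rangle$ and $|a,l,x\rangle$.

All other entries are zero. This matrix is affine in $p$.

*Step 3: Its eigenvectors.* Suppose that $H(p)\psi=E\psi$. Write $\psi_c$ for the component in $\mathbb C^m$ and $\psi_a=(\psi_{a,l})_l$ for the component on path $a$. At a side vertex,

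$$(E-\Lambda_x)\psi_{a,l,x}=\sqrt{\Lambda_x}\,(1+p_x)\psi_{a,l}.\tag{7}$$

If $E=\Lambda_x$, then (7) forces all path components to vanish, and then all side components with index other than $x$. Also $\psi_c=0$, since $E>\|H_c\|$. The equations at the path vertices then give $\psi=0$. Thus no $\Lambda_x$ is an eigenvalue, for any $p$ or $\kappa$.

We may therefore use (7) to eliminate the side vertices. This gives

$$u(E)\psi_{a,l}=(J\psi_a)_l+\kappa\,\mathbf 1_{l=w}\langle v_a|\psi_c\rangle,\tag{8}$$

where

$$u(E)=E+\sum_x\frac{\Lambda_x(1+p_x)^2}{\Lambda_x-E}.$$

Let $\kappa>0$ and put $e_a=|a,0\rangle$. If $\psi$ is orthogonal to all the $e_a$, then (8) gives successively $\psi_{a,1}=\dots=\psi_{a,w}=0$ and $\langle v_a|\psi_c\rangle=0$. It follows that $H_c\psi_c=E\psi_c$, so $\psi_c=0$ by Step 1. By (7), $\psi=0$. Thus no eigenvector is orthogonal to all the $e_a$.

Since $(J^i)_{0w}=0$ for $i<w$, repeated use of (8) also gives

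$$u(E)^w\psi_{a,0}=(J^w\psi_a)_0 .$$

This holds for every eigenvector. Hence $R(p)=u(H(p))^w$ sends $e_a$ to column 0 of $J^w$, placed on path $a$. That vector does not depend on $p$. The hypotheses of Lemma 5 now hold, provided that $R(p)$ is invertible.

*Step 4: The parameters.* The matrix $u(H(p))$ is jointly continuous in $(\kappa,p)$, including at $\kappa=0$. At $\kappa=0$ it is the direct sum of $u(H_c(p))$ and a matrix on the added vertices. By (7) and (8), every eigenvalue of the second summand is an eigenvalue of $J$, and so is at least $K$. As $\Lambda\to\infty$, the first summand tends uniformly to $\tilde Q(p)\ge\theta I$.

Choose $K$ large, then $\Lambda$ large, and then $\kappa>0$ small. The matrix $R(p)$ is then invertible for all $p$. The state prepared by Lemma 5 is as close as we wish, uniformly in $p$, to

$$\rho'(p)=\frac{\tilde Q(p)^{-2w}}{\operatorname{Tr}\tilde Q(p)^{-2w}},$$

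extended by zero. Extend the readout by adding to $M_1$ the projection onto the added vertices. By Jensen's inequality,

$$\operatorname{Tr}Q\rho'\le\operatorname{Tr}\tilde Q\rho'\le\big(\operatorname{Tr}\tilde Q^{2w}\rho'\big)^{1/(2w)}=\Big(\frac m{\operatorname{Tr}\tilde Q^{-2w}}\Big)^{1/(2w)}\le m^{1/(2w)}\big(\lambda(p)+2\theta\big).$$

Taking $\theta$ small at the outset and $s$ small in (2) at the end proves the theorem. ∎

For fixed $k$, take $w=\lceil\log^2n\rceil$. The added dimension is then $o(n)$, and the factor $m^{1/(2w)}$ is $1+o(1)$ for $m\le n$. We use this choice in both corollaries.

**Corollary 1:** Fix $k$, and let $\mu$ have a density on $\Delta$. As $n\to\infty$, the infimum of $\int\sigma^2\,d\mu$ over quantum FSEs of dimension at most $n$ is $(1+o(1))D_n(\mu)$. For a coin with the uniform prior it is $(1+o(1))/(12n^2)$.

*Proof:* The lower bound is Theorem 2b). For the upper bound, let $m=n-k^2(w+1)$ and label the standard basis of $\mathbb C^m$ by the points of a quantizer $S$. Then $\lambda(p)=\operatorname{dist}(p,S)^2$, so Theorem 4 bounds the infimum by $m^{1/(2w)}D_m(\mu)$.

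Zador's theorem [8, Theorem 6.2] states that $n^{2/d}D_n(\mu)$ has a positive finite limit for a compactly supported density in $\mathbb R^d$. Thus $D_m(\mu)/D_n(\mu)\to1$. For the uniform prior on $[0,1]$, $D_n=1/(12n^2)$. ∎

For worst-case error, Theorem 2a) shows that general readouts cannot improve on the quantization bound for a coin. They can for a die.

**Corollary 2:** For $k=3$ there are quantum FSEs of dimension at most $n$ with

$$\sup_p\sigma^2(p)\le\Big(\frac{\sqrt3}{2\pi}+o(1)\Big)\frac1n=\frac{0.2756\ldots+o(1)}n .$$

Every estimate obtained from a classical memory with $n$ states has worst-case error at least $(1/3-o(1))/n$, even if the state is chosen with knowledge of $p$.

*Proof:* For the classical bound, replacing a randomized estimate by its mean in each state does not increase the error. The worst-case error is thus at least $r_n^2$, where $r_n$ is the least radius of $n$ equal discs covering $\Delta$. Kershner's theorem [12] gives $nr_n^2\to2\operatorname{area}(\Delta)/(3\sqrt3)$. The triangle $\Delta$ has area $\sqrt3/2$, so the limit is $1/3$.

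For the quantum bound we use the coherent states [2]. These are unit vectors $|z\rangle$, $z\in\mathbb C$, in a Hilbert space, satisfying

$$|\langle z|\alpha\rangle|^2=e^{-|z-\alpha|^2},\qquad\frac1\pi\int_{\mathbb C}|z\rangle\langle z|\,d^2z=I .$$

Identify the plane of $\Delta$ isometrically with $\mathbb C$, and let $L$ be large. Measuring $|Lp\rangle$ with this resolution of the identity gives an outcome $z$ with $\mathbb E|z/L-p|^2=L^{-2}$. Project $z/L$ onto $\Delta$ and round it to a finite net of mesh $L^{-2}$. This is a finite readout with error at most $(1+o(1))L^{-2}$, uniformly in $p$.

It remains to reduce the dimension. Let $\Omega$ be the set of points within distance $\sqrt L$ of $L\Delta$, and put

$$\Theta=\frac1\pi\int_\Omega|z\rangle\langle z|\,d^2z .$$

Then $0\le\Theta\le I$ and $\operatorname{Tr}\Theta=\operatorname{area}(\Omega)/\pi$. The spectral projection $P$ of $\Theta$ for $[1-1/L,1]$ therefore has rank at most $(1+o(1))\sqrt3L^2/(2\pi)$. Since $I-P\le L(I-\Theta)$,

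$$\langle Lp|I-P|Lp\rangle\le Le^{-L}\qquad(p\in\Delta).$$

Replacing $|Lp\rangle$ by its normalized projection changes the error by $O(\sqrt{Le^{-L}})$. The compression of the readout to the range of $P$ thus has $\lambda(p)\le(1+o(1))L^{-2}$ uniformly.

Choose $L^2=(1-o(1))2\pi n/\sqrt3$ so that the rank is at most $n-k^2(w+1)$. Now apply Theorem 4 with $\varepsilon=n^{-2}$. ∎

## VII. Remarks

Inference with finite classical memory is surveyed in [4]. The lower bound in [15] uses the fact that stationary probabilities are ratios of polynomials in $p$ and $q$ with nonnegative coefficients. Lemma 3 shows how much depends on the signs. Its stationary probabilities are rational functions of degree at most $2n-2$, and they meet the quantization bound.

Quantum memory has limits of its own. Kindler and O'Donnell [13], answering a question of [1], proved that no fixed quantum automaton separates a fair coin from all biased coins, even by its long-run behavior. A quadratic advantage in terms of dimension is known for a different task, the accuracy of clocks [20].

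Several tools used above come from other areas. Designing a dissipative process to have a prescribed stationary state is the approach of [18]. The side vertices of Section VI are second-order perturbation gadgets, as in [11]. Correcting a Lyapunov function by a commutator, as in Lemma 4, is a standard device of hypocoercivity [19]. The operator $\Theta$ is a localization operator in the sense of [5].

The following questions remain open.

1) Is $\sqrt3/(2\pi)$ the optimal constant for a three-faced die? By Theorem 4, this is a question about readouts alone.

2) How many tosses are needed to reach error $(1+\varepsilon)/(4n^2)$ in dimension $n$?

3) Can the rate in Theorem 3 be obtained with a classical register and a bounded number of qubits?

4) Suppose that the memory is measured in a fixed basis with probability $\gamma$ after each toss. The optimal worst-case error is $1/(4n^2)$ at $\gamma=0$ and has order $1/n$ at $\gamma=1$. What is it in between?
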